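# Optimal Label Recovery in the Censored Block Model with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the censored block model, $n$ binary labels must be inferred from noisy same-or-different measurements along the edges of a graph. On a sparse Erdős–Rényi graph, efficient recovery is possible exactly above the Kesten–Stigum threshold, but the analyses that reach this threshold need the graph to be locally tree-like. We study a semi-random adversary that inspects the graph and the labels and then adds any number of measurement edges. We prove that this adversary costs nothing. For every average degree and noise level, a polynomial-time algorithm comes arbitrarily close to the Bayes-optimal accuracy of the unperturbed model, so the efficient recovery threshold does not move. The algorithm uses a convex program to reweight the small subtrees of the observed graph, and the hidden random graph guarantees that good weights exist. The weights reduce the problem to estimating the labels in a subspace of small dimension, which we do with a spectral method.

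## 1 Introduction

*Recovering labels from pairwise measurements* is a basic task in clustering, synchronization and structured prediction [1, 5, 10]. Its standard two-label formulation is the censored block model (CBM), also called sparse $\mathbb Z_2$-synchronization. Each item $i$ has a label $x_i\in\{\pm1\}$, and each edge $\{i,j\}$ of an observation graph reports $x_ix_j$ correctly with probability $(1+\theta)/2$. On an Erdős–Rényi graph of constant average degree $d$, one can beat random guessing if and only if $d\theta^2>1$, and a non-backtracking spectral method does so efficiently [11, 20, 24]. This is the Kesten–Stigum threshold.

However, measurements are rarely placed uniformly. Items from the same batch or region tend to be compared more often, which creates short cycles and high degrees. Threshold-achieving spectral methods are sensitive to both, and in simulations a few added cliques are enough to defeat them [14]. Semidefinite programs are more robust, but their guarantees against monotone adversaries lose a constant factor in the threshold. Moitra, Perry and Wein [22] showed that some loss is unavoidable in the stochastic block model when the adversary reacts to the observed data. They asked for semi-random analogues of the classical average-case thresholds.

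We consider this question for *semi-random sampling*, where the adversary adds pairs to be measured but does not control the outcomes. Extra measurements cannot hurt an estimator with unlimited computation, so the issue is whether they can hurt efficient ones. For matrix completion and ranking, reweighting the observations restores the rates of uniform sampling in many regimes [6, 18, 26]. Those guarantees give up constant or logarithmic factors, whereas a threshold is determined by the constant. To our knowledge, it was open whether the Kesten–Stigum threshold can be reached efficiently under semi-random sampling. *We show that it can, and that the optimal accuracy above the threshold can be reached as well.*

Our starting point is the argument of Lee, Makur and Singh [18], who build on [6, 26]. By monotone coupling, a semi-random graph contains an Erdős–Rényi subgraph. That subgraph need not be found, because it serves as a feasible point of a convex reweighting problem whose every solution is good.

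We cannot apply this argument to edge weights alone, since the absence of short cycles is not a convex condition on them. We therefore put weights on *rooted subtrees*, and impose three moment conditions that are convex in these weights. The conditions ensure that the boundary values needed to run belief propagation on the trees are nearly determined by the projection of $\boldsymbol x$ onto a known subspace of dimension $\delta n$. Here $\delta$ can be made as small as we like. That projection can then be estimated from an arbitrarily weak independent copy of the data.

### 1.1 Contributions

Our results are theoretical, and are as follows.

- We determine the minimax accuracy in the CBM under semi-random sampling and approach it in polynomial time (Theorem 3.1, Corollary 3.3).
  - The adversary may see the random graph and the labels, and may add $\Theta(n^2)$ edges to the original $\Theta(n)$.
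  - The result holds whenever $d\theta^2>1$, without side information or a large-degree assumption.
- We introduce a tree-weighted spectral method (Section 4.1).
  - We bound its accuracy on an arbitrary fixed graph with arbitrary feasible weights (Theorem 4.3).
  - Its main subroutine estimates the projection of the labels onto any subspace of small linear dimension, at any constant signal strength (Theorem 4.2).

### 1.2 Related Work

The CBM threshold was conjectured in [11], with impossibility proved in [20] and a matching algorithm given in [24]. For the closely related stochastic block model, Mossel, Neeman and Sly [23] obtained optimal accuracy at high signal strength by refining a rough estimate with local belief propagation. Yu and Polyanskiy [28] extended this to all parameters by proving uniqueness of the belief propagation fixed point. We use their theorem, and our last step follows the refinement idea of [23].

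A line of work makes threshold algorithms robust to adversarial edits of the stochastic block model [2, 7, 21, 25]. The strongest result we know, by Hopkins et al. [13], attains optimal accuracy when a constant fraction of the edges is corrupted. These adversaries may falsify data but have a budget proportional to $n$. Ours supplies honest data and has no budget, so the random edges may be a vanishing fraction of the input. The semidefinite programs in [9, 22] tolerate unlimited monotone changes, but their guarantees require a signal strength above a large constant.

Reweighting against semi-random sampling was introduced by Cheng and Ge [6] and developed for ranking in [18, 26]. See [27] for recent ranking guarantees on general graphs. We credit other borrowed tools where they are used.

### 1.3 Notation

Vectors are bold and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\boldsymbol v\|_N^2=\boldsymbol v^{\mathrm T}N\boldsymbol v$ for $N\succeq0$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. The vector $\boldsymbol x_A$ agrees with $\boldsymbol x$ on $A$ and is zero elsewhere. We set $\operatorname{clip}(t)=\max(-1,\min(1,t))$. All parameters other than $n$ are constants, and "with high probability" means with probability $1-o(1)$. We count convex programs and spectral decompositions of polynomial size as polynomial-time operations and ignore rounding.

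## 2 Problem Formulation

### 2.1 Censored Block Model

Let $\boldsymbol x\in\{\pm1\}^n$, $\theta\in(0,1)$, and let $\mathcal G$ be a simple graph on $[n]$. *Measurements of bias $\theta$* are variables
$$Y_{ij}=x_ix_jZ_{ij},$$
one for each edge, where the $Z_{ij}$ are independent signs of mean $\theta$. An estimator sees $(\mathcal G,Y)$ and returns $\hat{\boldsymbol x}\in\{\pm1\}^n$. Its *overlap* is
$$\operatorname{ov}(\hat{\boldsymbol x},\boldsymbol x)\triangleq|\langle\hat{\boldsymbol x},\boldsymbol x\rangle|/n .$$
Up to a global sign, it mislabels a fraction $(1-\operatorname{ov})/2$ of the items.

### 2.2 Semi-Random Observation Graph Model

Draw $\mathcal G_0\sim\mathsf{ER}(n,d/n)$. An adversary sees $\mathcal G_0$ and $\boldsymbol x$ and chooses any graph $\mathcal G\supseteq\mathcal G_0$ on $[n]$. The noise is drawn afterwards. The estimator knows $d$ and $\theta$, but not which edges belong to $\mathcal G_0$.

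This includes the model of [18], in which edges appear independently with arbitrary probabilities $q_{ij}\in[d/n,1]$. To see this, use their coupling: assign each pair an independent uniform variable, and threshold it at $d/n$ for $\mathcal G_0$ and at $q_{ij}$ for $\mathcal G$.

### 2.3 The Tree Benchmark

For vertices $u,v$ of a tree, let $Y_{uv}$ and $Z_{uv}$ denote products along the path between them. Thus $Y_{uv}=x_ux_vZ_{uv}$.

Let $\mathsf{GW}$ be the Poisson$(d)$ Galton–Watson tree with root $o$, uniform labels, and measurements of bias $\theta$. At each vertex $y$ of depth $r$, reveal an independent sign $b_y$ of mean $\beta x_y$. Let $m_r(\beta)$ be the largest value of $\mathbb E[\hat x_ox_o]$ achievable from these signs and the first $r$ levels of the tree and its measurements. It is nondecreasing in $\beta$, since an estimator can add noise. The products $b_yY_{oy}$ are a sufficient statistic and form the usual broadcast process with noisy leaves.

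We use three published facts.

- **(F1)** For every $\beta\in(0,1]$, $m_r(\beta)$ converges as $r\to\infty$ to a limit $m^\star=m^\star(d,\theta)$ that does not depend on $\beta$ [28, Theorem 1]. Moreover, $m^\star>0$ if and only if $d\theta^2>1$ [8, 17].
- **(F2)** If $f$ is a bounded function of the rooted ball of a fixed radius, then $\frac1n\sum_vf(\mathcal G_0,v)\to\mathbb Ef(\mathsf{GW},o)$ in probability [12, Chapter 2].
- **(F3)** Let $d>1$ and let $\rho$ be the survival probability of $\mathsf{GW}$. With high probability, $\mathcal G_0$ has a giant component of size $(\rho+o(1))n$, and all other components have size $o(n)$. For every $\zeta>0$ there is $s>0$ such that, with high probability, deleting any set of at most $sn$ edges leaves all but $\zeta n$ vertices of the giant in one component [3, Sections 3.1–3.2].

## 3 Main Results on Semi-Random Graphs

**Theorem 3.1 (Optimal Overlap Against a Semi-Random Adversary).** *Suppose that $d\theta^2>1$, and let $\varepsilon>0$. There is a randomized polynomial-time algorithm such that, for all sufficiently large $n$, every $\boldsymbol x$ and every adversary,*
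$$\mathbb P\big(\operatorname{ov}(\hat{\boldsymbol x},\boldsymbol x)\ge m^\star(d,\theta)-\varepsilon\big)\ge1-\varepsilon .$$

Theorem 3.1 is proved in Section 5.2. The exponent of the running time depends on $(d,\theta,\varepsilon)$ and is large, because the algorithm enumerates subtrees of constant size. The constant $m^\star$ cannot be improved, by a standard argument (cf. [23]).

**Proposition 3.2 (Converse).** *If $\boldsymbol x$ is uniform and $\mathcal G=\mathcal G_0$, every sequence of estimators satisfies $\limsup_n\mathbb E\operatorname{ov}(\hat{\boldsymbol x},\boldsymbol x)\le m^\star$.*

*Proof.* Fix $r$. If the ball of radius $r$ around $i$ is a tree, let $f(i)$ be the best correlation with $x_i$ achievable from its measurements and the exact labels at depth $r$. Otherwise let $f(i)=0$.

For all but an expected $o(1)$ fraction of pairs $i,j$, the two balls are disjoint trees. For such a pair, reveal every label at distance at least $r$ from $\{i,j\}$. The posterior then factorizes over the two balls, so $\mathbb E[\hat x_i\hat x_jx_ix_j\mid\mathcal G_0]\le f(i)f(j)$. Averaging over pairs and applying (F2) gives $\mathbb E\operatorname{ov}^2\le m_r(1)^2+o(1)$. Now use Jensen's inequality and let $r\to\infty$. ∎

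**Corollary 3.3 (Minimax Overlap and Threshold).** *For uniform labels and all $d>0$ and $\theta\in(0,1)$,*
$$\lim_{n\to\infty}\ \sup_{\text{estimators}}\ \inf_{\text{adversaries}}\mathbb E\operatorname{ov}(\hat{\boldsymbol x},\boldsymbol x)=m^\star(d,\theta),$$
*and polynomial-time estimators come within any positive constant of this value. In particular, an expected overlap bounded away from zero is efficiently achievable against all adversaries if and only if $d\theta^2>1$.*

## 4 Main Results on the Tree-Weighted Spectral Method

### 4.1 Weighted Algorithm Overview

**Splitting the data.** We first turn one measurement into several weaker independent ones. The following lemma is an instance of the extremality of randomized response [15], used here as a form of data fission [19].

**Lemma 4.1 (Splitting).** *Let $t_1,\dots,t_k\in(0,1)$ satisfy $\sum_j\operatorname{artanh}t_j\le\operatorname{artanh}\theta$. From measurements of bias $\theta$, one can efficiently generate $k$ sets of measurements with biases $t_1,\dots,t_k$ that are independent for every fixed $\boldsymbol x$.*

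*Proof.* For $\sigma=\pm1$ and $\boldsymbol y\in\{\pm1\}^k$, let $P_\sigma(\boldsymbol y)=\prod_j(1+\sigma t_jy_j)/2$. Independently for each edge, with observed value $Y$, sample from
$$Q_Y=\frac{(1+\theta)P_Y-(1-\theta)P_{-Y}}{2\theta}.$$
The hypothesis gives $P_{-Y}/P_Y\le(1+\theta)/(1-\theta)$, so $Q_Y$ is a probability distribution. Its marginals have the same form, so it can be sampled one coordinate at a time. If the true product of labels is $\sigma$, the output has law $\frac{1+\theta}2Q_\sigma+\frac{1-\theta}2Q_{-\sigma}=P_\sigma$. ∎

From now on, fix $\mu\in(d^{-1/2},\theta)$ and set
$$\kappa\triangleq\tanh(\operatorname{artanh}\theta-\operatorname{artanh}\mu),\qquad V\triangleq\frac{d\mu^2}{d\mu^2-1}>1 .$$
We split $Y$ into $Y'$ of bias $\mu$ and $Y''$ of bias $\kappa$, and write $Z'$ for the noise in $Y'$.

**Edge weights.** For $A\subseteq[n]$, let $\Omega_A$ be the set of nonnegative weightings of the edges of $\mathcal G[A]$ in which every weighted degree is at most $1$. Let $L_\omega$ be the Laplacian of $\omega\in\Omega_A$ on the vertex set $A$. We call $(A,\omega)$ an *$(\alpha,\gamma)$-core* if $|A|\ge\alpha n$ and the second smallest eigenvalue of $L_\omega$ is at least $\gamma$.

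**Tree decoders.** Fix integers $r,\ell\ge1$ and $\Delta\ge2$, and let $R=r+\ell$. Let $\mathcal T$ be the set of rooted subtrees of $\mathcal G$, not necessarily induced, with depth at most $R$ and maximum degree at most $\Delta$. Each has at most $\Delta^{R+1}$ vertices, so $|\mathcal T|=n^{O(1)}$.

For $T\in\mathcal T$ with root $o=o(T)$, let $F(T)$ be its set of vertices at depth $r$. For $y\in F(T)$, define
$$\boldsymbol a_{T,y}\triangleq(d\mu)^{-\ell}\sum_vY'_{yv}\,\boldsymbol e_v,\qquad \xi_{T,y}\triangleq(d\mu)^{-\ell}\sum_vZ'_{yv},$$
where $v$ ranges over the descendants of $y$ at depth $R$. Then $\langle\boldsymbol a_{T,y},\boldsymbol x\rangle=x_y\xi_{T,y}$.

Given $\boldsymbol z\in\mathbb R^n$, the decoder $\mathsf{Dec}_T(\boldsymbol z)$ draws independent signs $b_y$ with means $\operatorname{clip}(\langle\boldsymbol a_{T,y},\boldsymbol z\rangle/V)$ and forms the votes $b_yY_{oy}$ for $y\in F(T)$. In the *oracle case* $\boldsymbol z=\boldsymbol x$, the vote of $y$ is $x_oZ_{oy}$ times an independent sign of mean $\mathbb E\operatorname{clip}(\xi_{T,y}/V)$. The independence holds because $Z$ and $Z'$ are used on different edges of $T$. The law of the oracle votes therefore depends only on $x_o$ and the shape of $T$.

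For every $\boldsymbol z$, the decoder outputs the likelihood ratio test for $x_o$ under this oracle law, with ties broken by a fair coin. Negating $\boldsymbol z$ negates the output in distribution. We set
$$\operatorname{val}(T)\triangleq\mathbb E[x_o\,\mathsf{Dec}_T(\boldsymbol x)],$$
which depends only on the shape of $T$.

**Tree weights.** For weights $w_T\ge0$, let
$$N\triangleq\sum_{T\in\mathcal T}w_T\sum_{y\in F(T)}\boldsymbol a_{T,y}\boldsymbol a_{T,y}^{\mathrm T}.$$
Given a set $A$ and constants $K,\eta,\tau$, the program $\mathsf P(A)$ maximizes $\operatorname{val}(w)\triangleq\frac1n\sum_Tw_T\operatorname{val}(T)$ subject to
$$\sum_{T:\,o(T)=v}w_T=1\ \text{ and }\sum_{T\ni v}w_T\le\Delta^{R+1}\ \text{ for all }v,\qquad\sum_Tw_T|F(T)|\le Kn,\tag{1}$$
$$\operatorname{tr}N\le\eta n,\qquad\mathbb E\|N\boldsymbol x\|^2\le Kn,\qquad\mathbb E\|\boldsymbol x_{A^c}\|_N^2\le\tau n.\tag{2}$$
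The expectations are over the noise.

This program depends only on the graph and $A$. The trace of $N$ is deterministic. With $D=\operatorname{diag}(\boldsymbol x)$, each entry of $DND$ is a linear function of $w$ whose coefficients are nonnegative combinations of monomials in $Z'$. A monomial in which $k$ edges have odd multiplicity has mean $\mu^k$. Hence (2) consists of two explicit linear constraints and one explicit convex quadratic constraint. Putting all weight on the one-vertex trees is always feasible.

**The algorithm.**

1. Compute a list of cores (Lemma 5.1) and solve $\mathsf P(A)$ for each. Keep the triple $(A,\omega,w)$ of largest value. If the list is empty, return arbitrary labels.
2. Form $N$ from $Y'$. Let $U$ be the span of its eigenvectors with eigenvalues in $[\tau,K/\tau]$.
3. Use $Y''$ to compute an estimate $\boldsymbol z$ of $\pm\Pi_U\boldsymbol x_A$ (Theorem 4.2).
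4. Independently for each $v$, draw a tree $T_v$ rooted at $v$ according to $w$, and output $\hat x_v=\mathsf{Dec}_{T_v}(\boldsymbol z)$.

### 4.2 Overlap Bounds

Both results in this section concern a fixed graph and fixed labels.

**Theorem 4.2 (Estimation in a Small Subspace).** *For all $\alpha,\gamma,\kappa,\varepsilon\in(0,1)$, there are $\delta>0$ and a polynomial-time algorithm with the following property. Given an $(\alpha,\gamma)$-core $(A,\omega)$, a fixed subspace $U\subseteq\mathbb R^n$ of dimension at most $\delta n$, and measurements of bias $\kappa$, it returns $\boldsymbol z\in U$ such that*
$$\min_{\sigma=\pm1}\|\sigma\boldsymbol z-\Pi_U\boldsymbol x_A\|\le\varepsilon\sqrt n$$
*with probability at least $1-\varepsilon$.*

Theorem 4.2 is proved in Appendix A. It makes no incoherence assumption on $U$, and $\kappa$ may be far below any recovery threshold.

**Theorem 4.3 (Overlap Bound for Generic Tree Weights).** *Fix $\alpha,\gamma,\varepsilon\in(0,1)$ and $K\ge1$, and set $\tau=\varepsilon^5/K$. There is $\eta>0$, depending only on these constants and $\kappa$, such that the following holds for all $r,\ell,\Delta$ and sufficiently large $n$. For every graph, every $\boldsymbol x$, every $(\alpha,\gamma)$-core $(A,\omega)$ and every $w$ feasible for $\mathsf P(A)$, Steps 2–4 achieve*
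$$\operatorname{ov}(\hat{\boldsymbol x},\boldsymbol x)\ge\operatorname{val}(w)-4\varepsilon$$
*with probability at least $1-4\varepsilon$.*

Theorem 4.3 is proved in Appendix B. It shows that the value of the program certifies an accuracy for the given graph before any measurement is taken. Because $\eta$ does not depend on $\ell$, we will be able to meet the trace constraint by making the trees deeper.

## 5 Analysis and Proof Sketches for Main Results

### 5.1 Proof Sketches of Theorems 4.2 and 4.3

For Theorem 4.2, we multiply independent signed random walk matrices of the core. The product has mean close to $\boldsymbol x_A\boldsymbol x_A^{\mathrm T}/|A|$, but is very noisy. After compressing it to $U$ and removing coordinates of high leverage, the noise has squared Frobenius norm $O(\delta^{3/2}n)$. The large singular vectors therefore span a subspace of dimension at most $\delta^{5/4}n$ that nearly contains $\Pi_U\boldsymbol x_A$. We repeat this with weaker and weaker copies of the data. The dimension falls doubly exponentially, which outpaces the loss of signal, and after $O(\log\log n)$ rounds the noise is negligible.

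For Theorem 4.3, the decoders behave as in the oracle case once $\|\boldsymbol z-\boldsymbol x\|_N$ is small. The first constraint in (2) makes $U$ small. The second shows that eigenvalues above $K/\tau$ contribute little to $\|\boldsymbol x\|_N$. The third shows that labels outside the core contribute little.

### 5.2 Analysis of Theorem 3.1

The hidden graph enters only through two lemmas, proved in Appendices C and D.

**Lemma 5.1 (A Core Covers the Hidden Giant).** *Let $d>1$ and $\alpha=\rho/2$. For all $\zeta,\varepsilon>0$, there are $\gamma\in(0,1)$ and a randomized polynomial-time procedure that computes a list of $(\alpha,\gamma)$-cores from $\mathcal G$ alone. With probability at least $1-\varepsilon-o(1)$, uniformly over adversaries, one of them contains all but $\zeta n$ vertices of the giant component of $\mathcal G_0$.*

**Lemma 5.2 (Tree Weights from the Hidden Graph).** *Let $d\theta^2>1$ and $\varepsilon>0$. There are $r,K\ge1$ such that, for all $\tau,\eta>0$, there are $\ell,\Delta$ for which the following holds with high probability over $\mathcal G_0$. For every $\mathcal G\supseteq\mathcal G_0$ and every $A$ containing all but $\tau^2n/(2K)$ vertices of the giant, $\mathsf P(A)$ has value at least $m^\star-3\varepsilon$.*

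*Proof of Theorem 3.1.* We may assume $\varepsilon<1$. Choose the constants in the following order:

1. $r$ and $K$ from Lemma 5.2;
2. $\tau=\varepsilon^5/K$ and $\zeta=\tau^2/(2K)$;
3. $\alpha$ and $\gamma$ from Lemma 5.1;
4. $\eta$ from Theorem 4.3;
5. $\ell$ and $\Delta$ from Lemma 5.2.

With probability at least $1-\varepsilon-o(1)$, Step 1 returns weights of value at least $m^\star-3\varepsilon$. Neither the adversary nor Step 1 sees the noise. We may therefore condition on $(\mathcal G,\boldsymbol x,A,\omega,w)$ and apply Theorem 4.3. For large $n$, the overlap is at least $m^\star-7\varepsilon$ with probability at least $1-6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

## A Proof of Theorem 4.2

**Signed walks.** Let $S=I-L_\omega/2$ on $A$, extended by zeros to an $n\times n$ matrix. It is symmetric and nonnegative, with row sums at most $1$ and eigenvalues in $[0,1]$. Put $\bar S=DSD$ and $\boldsymbol u=\boldsymbol x_A/\sqrt{|A|}$. For $k\ge1$, the spectral gap gives
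$$\|\bar S^k-\boldsymbol u\boldsymbol u^{\mathrm T}\|\le e^{-\gamma k/2}.$$
From measurements $\tilde Y$ of bias $t$, form the matrix $\hat S$ with off-diagonal entries $S_{ab}\tilde Y_{ab}/t$ and the same diagonal as $S$. Then $\mathbb E\hat S=\bar S$ and $\|\hat S\|\le1/t$.

For $j\ge1$, define
$$\lambda_j=\frac{\varepsilon^2}{36\cdot4^j},\qquad k_j=\Big\lceil\frac2\gamma\log\frac1{\lambda_j}\Big\rceil,\qquad t_j=\tanh\frac{\operatorname{artanh}\kappa}{2^jk_j},\qquad c_j=2k_jt_j^{-2k_j}.$$
Since $\sum_jk_j\operatorname{artanh}t_j=\operatorname{artanh}\kappa$, Lemma 4.1 supplies $k_j$ fresh sets of measurements of bias $t_j$ for each of finitely many rounds $j$. Let $M_j$ be the product of the corresponding $k_j$ matrices $\hat S$. The $M_j$ are independent, and
$$\|\mathbb EM_j-\boldsymbol u\boldsymbol u^{\mathrm T}\|\le\lambda_j.\tag{3}$$

**A variance bound.** We claim that for any fixed vector $\boldsymbol b$, and any fixed matrix $P$ whose rows have squared norm at most $p$,
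$$\mathbb E\|P^{\mathrm T}(M_j-\mathbb EM_j)\boldsymbol b\|^2\le c_j\,p\,\|\boldsymbol b\|^2.\tag{4}$$
Drop the index $j$ and telescope:
$$M-\bar S^k=\sum_{i=1}^k\bar S^{i-1}(\hat S_i-\bar S)\hat S_{i+1}\cdots\hat S_k .$$
The $i$th term has mean zero given $\hat S_{i+1},\dots,\hat S_k$, so cross terms vanish in expectation.

Fix $i$ and condition on $\boldsymbol h=\hat S_{i+1}\cdots\hat S_k\boldsymbol b$, which has norm at most $t^{-(k-1)}\|\boldsymbol b\|$. The rows $\boldsymbol q_a$ of $\bar S^{i-1}P$ have squared norm at most $p$, because the absolute row sums of $\bar S$ are at most $1$. The $i$th term contributes the vector
$$\sum_{\{a,b\}}S_{ab}\,(\tilde Y_{ab}/t-x_ax_b)\,(h_b\boldsymbol q_a+h_a\boldsymbol q_b),$$
where the sum runs over edges. The summands are independent and centered, so its expected squared norm is at most
$$2pt^{-2}\sum_{\{a,b\}}S_{ab}^2(h_a^2+h_b^2)\le2pt^{-2}\|\boldsymbol h\|^2 .$$
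Summing over $i$ proves (4).

**The iteration.** Let $\delta_1=\delta<1$ and $\delta_{j+1}=\delta_j^{5/4}$. Let $J\ge1$ be the first index with $\delta_{J+1}n<2$, so that $J=O(\log\log n)$. Start from $U_1=U$.

In round $j$, write $\Pi_j=\Pi_{U_j}$, and let $\Gamma_j$ be the coordinate projection onto $\{v:(\Pi_j)_{vv}\le\sqrt{\delta_j}\}$. Compute
$$P_j=\Gamma_j\Pi_j,\qquad B_j=P_j^{\mathrm T}M_jP_j .$$
If $j<J$, let $U_{j+1}\subseteq U_j$ be the span of the left singular vectors of $B_j$ with singular values above $2\lambda_j$. If $j=J$, take the largest eigenvalue $s$ of $H=(B_J+B_J^{\mathrm T})/2$, with unit eigenvector $\boldsymbol v$. Set $\hat{\boldsymbol g}=\sqrt{\max(s,0)}\,\boldsymbol v$ and return $\boldsymbol z=\sqrt{|A|}\,\hat{\boldsymbol g}$. This vector lies in $U$, which contains the range of $H$.

**One round.** Condition on the earlier rounds and suppose that $\dim U_j\le\delta_jn$. Then $\Gamma_j$ removes at most $\sqrt{\delta_j}\,n$ coordinates. Hence $\boldsymbol g_j\triangleq P_j^{\mathrm T}\boldsymbol u$ satisfies
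$$\|\boldsymbol g_j-\Pi_j\boldsymbol u\|\le\|(I-\Gamma_j)\boldsymbol u\|\le\delta_j^{1/4}/\sqrt\alpha.\tag{5}$$
By (3),
$$B_j=\boldsymbol g_j\boldsymbol g_j^{\mathrm T}+E_j+\Xi_j,\qquad\|E_j\|\le\lambda_j,\qquad\Xi_j=P_j^{\mathrm T}(M_j-\mathbb EM_j)P_j .$$
The rows of $P_j$ have squared norm at most $\sqrt{\delta_j}$, while $\|P_j\|\le1$ and $\|P_j\|_F^2\le\delta_jn$. Applying (4) to each column of $P_j$ and to $P_j\boldsymbol g_j$ gives
$$\mathbb E\|\Xi_j\|_F^2\le c_j\delta_j^{3/2}n,\qquad\mathbb E\|\Xi_j\boldsymbol g_j\|^2\le c_j\delta_j^{1/2}\|\boldsymbol g_j\|^2 .$$
By Markov's inequality, except with probability $3c_j\lambda_j^{-2}\delta_j^{1/4}$,
$$\|\Xi_j\|_F^2\le\tfrac12\lambda_j^2\delta_{j+1}n,\qquad\|\Xi_j\boldsymbol g_j\|\le\lambda_j\|\boldsymbol g_j\|.\tag{6}$$

Suppose that (6) holds and $j<J$. At most $\delta_{j+1}n/2$ singular values of $\Xi_j$ exceed $\lambda_j$. Weyl's inequality gives
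$$\dim U_{j+1}\le1+\delta_{j+1}n/2\le\delta_{j+1}n,$$
which continues the induction. We also have $\|(I-\Pi_{j+1})B_j\|\le2\lambda_j$ and $\big\|B_j\boldsymbol g_j-\|\boldsymbol g_j\|^2\boldsymbol g_j\big\|\le2\lambda_j\|\boldsymbol g_j\|$. Together these imply
$$\|(I-\Pi_{j+1})\boldsymbol g_j\|^2\le\|\boldsymbol g_j\|\,\|(I-\Pi_{j+1})\boldsymbol g_j\|\le4\lambda_j .$$
Since $U_{j+1}\subseteq U_j$, inequality (5) yields
$$\|\Pi_j\boldsymbol u-\Pi_{j+1}\boldsymbol u\|=\|(I-\Pi_{j+1})\Pi_j\boldsymbol u\|\le2\sqrt{\lambda_j}+\delta_j^{1/4}/\sqrt\alpha.\tag{7}$$

**The last round.** For $j=J$, (6) gives $\|\Xi_J\|\le\lambda_J$, so $\|H-\boldsymbol g_J\boldsymbol g_J^{\mathrm T}\|\le2\lambda_J$. By Weyl's inequality, also $\|H-\hat{\boldsymbol g}\hat{\boldsymbol g}^{\mathrm T}\|\le2\lambda_J$. With $\boldsymbol p_\pm=\hat{\boldsymbol g}\pm\boldsymbol g_J$,
$$\tfrac12\|\boldsymbol p_+\|\|\boldsymbol p_-\|\le\big\|\tfrac12(\boldsymbol p_+\boldsymbol p_-^{\mathrm T}+\boldsymbol p_-\boldsymbol p_+^{\mathrm T})\big\|=\|\hat{\boldsymbol g}\hat{\boldsymbol g}^{\mathrm T}-\boldsymbol g_J\boldsymbol g_J^{\mathrm T}\|\le4\lambda_J .$$
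One of $\boldsymbol p_\pm$ therefore has norm at most $3\sqrt{\lambda_J}$. Combining this with (5) and (7),
$$\min_\sigma\|\sigma\hat{\boldsymbol g}-\Pi_U\boldsymbol u\|\le\sum_{j\ge1}\Big(3\sqrt{\lambda_j}+\frac{\delta_j^{1/4}}{\sqrt\alpha}\Big)=\frac\varepsilon2+\frac1{\sqrt\alpha}\sum_{j\ge1}\delta_j^{1/4},$$
except with probability $3\sum_{j\ge1}c_j\lambda_j^{-2}\delta_j^{1/4}$.

Finally, $c_j\lambda_j^{-2}=e^{O(j^2)}$ does not depend on $\delta$, whereas $\delta_j=\delta^{(5/4)^{j-1}}$. By dominated convergence, both series involving $\delta_j$ tend to zero as $\delta\to0$. A sufficiently small $\delta$ proves the theorem. ∎

## B Proof of Theorem 4.3

Take $\delta$ from Theorem 4.2 with accuracy parameter $\tau/\sqrt K\le\varepsilon$, and set $\eta=\tau\delta$. Write $\Pi=\Pi_U$.

**Approximating $\boldsymbol x$ in the $N$-norm.** We have $\dim U\le\operatorname{tr}N/\tau\le\delta n$, and $U$ is independent of $Y''$. The eigenvalues of $N$ on $U$ are at most $K/\tau$. By Theorem 4.2, with probability at least $1-\varepsilon$ there is a sign $\sigma$ such that
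$$\|\sigma\boldsymbol z-\Pi\boldsymbol x_A\|_N^2\le\frac K\tau\cdot\frac{\tau^2}K\,n=\tau n .$$
Since $\Pi$ commutes with $N$,
$$\|\boldsymbol x-\Pi\boldsymbol x_A\|_N^2=\|(I-\Pi)\boldsymbol x\|_N^2+\|\Pi\boldsymbol x_{A^c}\|_N^2\le\tau n+\frac\tau K\|N\boldsymbol x\|^2+\|\boldsymbol x_{A^c}\|_N^2 .$$
The first two terms on the right bound the contributions of the eigenvalues below $\tau$ and above $K/\tau$, respectively. By (2), the right side has mean at most $3\tau n$. Markov's inequality now shows that, with probability at least $1-2\varepsilon$,
$$\|\sigma\boldsymbol z-\boldsymbol x\|_N\le\sqrt{\tau n}+\sqrt{3\tau n/\varepsilon}\le3\sqrt{\tau n/\varepsilon}.\tag{8}$$

**Comparing with the oracle.** Condition on everything before Step 4, and assume (8). Replacing $\boldsymbol z$ by $\sigma\boldsymbol z$ does not change the distribution of the overlap. Run Step 4 with input $\sigma\boldsymbol z$ and with input $\boldsymbol x$. Use the same trees, the same tie-breaking coins, and the same uniform variables to generate the signs $b_y$.

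A sign $b_y$ differs between the two runs with probability at most $\frac12|\langle\boldsymbol a_{T,y},\sigma\boldsymbol z-\boldsymbol x\rangle|$. By Cauchy–Schwarz, (1) and (8), the expected number of differing outputs is at most
$$\frac12\sum_Tw_T\sum_{y\in F(T)}|\langle\boldsymbol a_{T,y},\sigma\boldsymbol z-\boldsymbol x\rangle|\le\frac12\sqrt{Kn}\,\|\sigma\boldsymbol z-\boldsymbol x\|_N\le\frac32\varepsilon^2n .$$
With conditional probability at least $1-\varepsilon$, at most $\frac32\varepsilon n$ outputs differ. In that case the two overlaps differ by at most $3\varepsilon$.

**Concentration of the oracle.** Now remove the conditioning and let $X_v=x_v\mathsf{Dec}_{T_v}(\boldsymbol x)$. The average of the $X_v$ has mean $\operatorname{val}(w)$. For $v\ne v'$, the trees $T_v$ and $T_{v'}$ are independent. Given two disjoint trees, so are $X_v$ and $X_{v'}$. Hence
$$|\operatorname{Cov}(X_v,X_{v'})|\le2\,\mathbb P(T_v\cap T_{v'}\ne\emptyset).$$
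By (1), these probabilities sum over $v'$ to at most $\Delta^{2R+2}$. The average therefore has variance $O(1/n)$, and it exceeds $\operatorname{val}(w)-\varepsilon$ with probability $1-O(1/n)$. A union bound completes the proof. ∎

## C Proof of Lemma 5.1

We combine the fastest mixing program [4] with Cheeger rounding and recursive partitioning, as in [16]. The rounding is randomized so that it cuts few edges of any fixed bounded-degree subgraph, without knowing that subgraph.

**The procedure.** Start with the single part $[n]$. For each current part $A$ with $|A|\ge\alpha n$, maximize the second smallest eigenvalue of $L_\omega$ over $\omega\in\Omega_A$. If the maximum is at least $\gamma$, output $(A,\omega)$.

Otherwise, the minimax theorem gives a matrix $X\succeq0$ on $\mathbb R^A$, computable from the dual program, with
$$\operatorname{tr}X=1,\qquad X\boldsymbol 1=\boldsymbol0,\qquad\langle L_\omega,X\rangle\le\gamma\ \text{ for all }\omega\in\Omega_A .$$
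Write $X=\sum_k\boldsymbol f_k\boldsymbol f_k^{\mathrm T}$ with each $\boldsymbol f_k\perp\boldsymbol1$. Subtract a median from each $\boldsymbol f_k$, and let $\boldsymbol h$ range over the positive and negative parts of the resulting vectors. Each $\boldsymbol h$ is supported on at most $|A|/2$ vertices, and
$$Q\triangleq\sum_{\boldsymbol h}\|\boldsymbol h\|^2\ge1,\qquad\sum_{\boldsymbol h}\boldsymbol h^{\mathrm T}L_\omega\boldsymbol h\le\gamma\ \text{ for all }\omega\in\Omega_A .$$

Let $c=\sum_{\boldsymbol h}\|\boldsymbol h\|_\infty^2$. Choose $\boldsymbol h$ with probability $\|\boldsymbol h\|_\infty^2/c$, and then choose $t$ uniformly in $(0,\|\boldsymbol h\|_\infty^2)$. Split $A$ into $B=\{v:h_v^2>t\}$ and $A\setminus B$, and continue. Since $1\le|B|\le|A|/2$, there are fewer than $n$ splits in total.

**Few hidden edges are cut.** In a split, $\mathbb E|B|=Q/c$. For every $\omega\in\Omega_A$, Cauchy–Schwarz and the degree constraint bound the expected weight of the cut by
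$$\frac1c\sum_{\boldsymbol h}\sum_{\{a,b\}}\omega_{ab}|h_a-h_b|(h_a+h_b)\le\frac{\sqrt{\gamma\cdot2Q}}c\le\sqrt{2\gamma}\;\mathbb E|B| .$$

Condition on $\mathcal G_0$ and $\mathcal G$. Fix $\Delta_0\ge1$, and apply this bound with weight $1/\Delta_0$ on those edges of $\mathcal G_0[A]$ whose endpoints both have $\mathcal G_0$-degree at most $\Delta_0$. A vertex lands in $B$ at most $1+\log_2(1/\alpha)$ times, because its part at least halves each time. The edges of $\mathcal G_0$ that touch a vertex of higher degree number at most $n(d^2+d)/\Delta_0$ in expectation. Thus the expected number of $\mathcal G_0$-edges between different final parts is at most
$$n\Big(\frac{d^2+d}{\Delta_0}+\Delta_0\sqrt{2\gamma}\,\big(1+\log_2(1/\alpha)\big)\Big).$$

We may assume $\zeta\le\rho/3$. Take $s$ from (F3), and choose $\Delta_0$ and then $\gamma$ so that the last display is at most $\varepsilon sn$. By Markov's inequality and (F3), with probability at least $1-\varepsilon-o(1)$ some final part contains all but $\zeta n$ vertices of the giant. That part has at least $\alpha n$ vertices, so it was output as a core. ∎

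## D Proof of Lemma 5.2

**Moments on the tree.** For a vertex $g$ of $\mathsf{GW}$, let $n_k(g)$ be the number of its descendants at distance $k$. Let $W_k(g)$ be the sum of $Z'_{gv}$ over these descendants $v$. Then $\mathbb EW_k=(d\mu)^k$, and the compound Poisson formula gives $\operatorname{Var}W_k=d\,\mathbb EW_{k-1}^2$. So $v_k=\mathbb EW_k^2/(d\mu)^{2k}$ satisfies $v_0=1$ and $v_k=1+v_{k-1}/(d\mu^2)$. The same computation with $\mu=1$ applies to $n_k$. Therefore
$$\mathbb EW_k^2\le V(d\mu)^{2k},\qquad\mathbb En_k^2\le Vd^{2k}.\tag{9}$$
Since $\operatorname{clip}(t)\ge t-t^2/4$, the variable $\xi=W_\ell/(d\mu)^\ell$ satisfies
$$\mathbb E\operatorname{clip}(\xi/V)\ge\frac3{4V}\quad\text{for every }\ell.\tag{10}$$
Using (F1), choose $r\ge1$ with $m_r(3/(4V))\ge m^\star-\varepsilon$. Let $c_d\ge1$ be the square root of the fourth moment of a Poisson$(d)$ variable, and set
$$K=2c_d^2V^5d^{2r}.$$

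**The weights.** Call a vertex $o$ *nice* if its ball of radius $R$ in $\mathcal G_0$ is a tree whose vertices all have $\mathcal G_0$-degree at most $\Delta$. Let $T_o$ be this ball if $o$ is nice, and the one-vertex tree otherwise. Give each $T_o$ weight $1$ and all other trees weight $0$. These trees belong to $\mathcal T$ for every $\mathcal G\supseteq\mathcal G_0$.

The first constraint in (1) holds by construction. The second holds because $v\in T_o$ requires a path from $v$ to $o$ of length at most $R$ through vertices of degree at most $\Delta$.

The objective, $\frac1n\sum_o|F(T_o)|$, $\frac1n\operatorname{tr}N$ and $\frac1n\mathbb E\|N\boldsymbol x\|^2$ are all averages over vertices of bounded functions of the ball of radius $2R+1$. By (F2), it suffices to bound their limits on $\mathsf{GW}$ with room to spare.

**Objective, size and trace.** On $\mathsf{GW}$, consider a test that ignores the shape of the tree below depth $r$. It sees independent signs $b_y$ whose bias is at least $3/(4V)$, by (10). The decoder is optimal for each shape, so it does at least as well. The limit of the objective is thus at least
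$$m_r(3/(4V))-\mathbb P(o\text{ is not nice})\ge m^\star-2\varepsilon,$$
provided that $\Delta$ is chosen large enough after $\ell$.

The limit of $\frac1n\sum_o|F(T_o)|$ is at most $d^r<K$. The limit of $\frac1n\operatorname{tr}N$ is at most $d^R(d\mu)^{-2\ell}=d^r(d\mu^2)^{-\ell}$, which is below $\eta$ for large $\ell$.

**The quadratic constraint.** Root $\mathsf{GW}$ at $v$. From the definition of $N$,
$$x_v(N\boldsymbol x)_v=(d\mu)^{-2\ell}\sum_{(o,y,v')}Z'_{vv'},\tag{11}$$
where $o$ is nice, $y\in F(T_o)$, and both $v$ and $v'$ are descendants of $y$ at depth $R$ in $T_o$. Every monomial in $Z'$ has nonnegative mean. Dropping the requirement that $o$ be nice can therefore only increase the second moment of (11).

As seen from $v$, the vertex $o$ has depth $R$, and $y$ is its ancestor at depth $\ell$. Let $b$ be the last common vertex of the paths from $y$ to $v$ and from $y$ to $v'$, and let $j\in\{0,\dots,\ell\}$ be its depth. If $j=0$, then $v'=v$. If $j\ge1$, then $v'$ and $o$ descend from different children of $b$, at distances $j$ and $R-j$ from $b$, respectively.

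The enlarged sum in (11) is therefore $\sum_{j=0}^\ell\sum_{b\text{ at depth }j}Z'_{vb}H_b$, where $H_v=n_R(v)$ and, for $j\ge1$,
$$H_b=\sum_{\substack{g\ne g'\\\text{children of }b}}Z'_{bg}\,W_{j-1}(g)\,n_{R-j-1}(g').$$
The factors within each summand are independent. Condition on the number of children of $b$, and apply Minkowski's inequality and (9). Since $d\mu>1$, this gives, for every $j\ge0$,
$$(\mathbb EH_b^2)^{1/2}\le c_dV(d\mu)^jd^{R-j}.$$

The variables $H_b$ at depth $j$ are identically distributed, and independent of the first $j$ levels and their noise. Also $\mathbb E[H_bH_{b'}]\le\mathbb EH_b^2$, and $Z'_{vb}Z'_{vb'}$ has nonnegative mean given the tree. Hence
$$\mathbb E\Big(\sum_{b\text{ at depth }j}Z'_{vb}H_b\Big)^2\le\mathbb EW_j^2\cdot\mathbb EH_b^2\le c_d^2V^3(d\mu)^{4j}d^{2(R-j)}.$$
Summing over $j$ with Minkowski's inequality,
$$\big(\mathbb E(N\boldsymbol x)_v^2\big)^{1/2}\le c_dV^{3/2}d^r\sum_{j=0}^\ell(d\mu^2)^{j-\ell}\le c_dV^{5/2}d^r=\sqrt{K/2}.$$
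This bound is uniform in $\ell$ and $\Delta$. Thus $\mathbb E\|N\boldsymbol x\|^2\le Kn$ with high probability over $\mathcal G_0$.

**Labels outside $A$.** Return to $\mathcal G_0$, and take expectations over the noise only. Let $\psi(v)=\mathbb E[x_v(N\boldsymbol x)_v]$. The entries of $\mathbb E[DND]$ are nonnegative and its row sums are the $\psi(v)$. Therefore
$$\mathbb E\|\boldsymbol x_{A^c}\|_N^2\le\sum_{v\notin A}\psi(v),\qquad\sum_v\psi(v)^2\le\mathbb E\|N\boldsymbol x\|^2\le Kn .$$

We have $\psi(v)=0$ unless the component of $v$ in $\mathcal G_0$ has more than $\ell$ vertices. By (F2) and (F3), the fraction of vertices that have this property and lie outside the giant converges to $\mathbb P(\ell<|\mathsf{GW}|<\infty)$. This is below $\tau^2/(2K)$ for large $\ell$.

With high probability, then, every set $A$ in the statement misses at most $\tau^2n/K$ vertices with $\psi(v)\ne0$. Cauchy–Schwarz gives
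$$\mathbb E\|\boldsymbol x_{A^c}\|_N^2\le\sqrt{\tau^2n/K}\cdot\sqrt{Kn}=\tau n .$$
With high probability the weights are therefore feasible for every such $A$ and have value at least $m^\star-3\varepsilon$, completing the proof. ∎
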